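# Interference-Free Kronecker Memories with Nearly Orthogonal Keys and Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kronecker Delta Rule of Hartl et al. (2026) can store $d^2$ scalars in a $d\times d$ memory without interference, but their example uses each key and each value $d$ times. We ask how close to orthogonal the keys and values of an interference-free family can be, and find a sharp threshold at overlap $\sqrt{2/d}$. If all squared overlaps are at most $\kappa/d$ with $\kappa<2$, at most $2d/(2-\kappa)$ associations fit. At $\kappa=2$, and for $d$ an odd power of two, all $d^2$ fit: take the two halves of Kerdock codewords as keys and values. At KronLSTM's head dimension $d=128$, this gives 16,384 associations with all key and value overlaps in $\{0,\pm1/8\}$, whereas a limit of $0.12$ permits at most 1,620. For general $d$, capacity is superlinear for every fixed $\kappa>2$, and full capacity is possible with vanishing overlaps. As a by-product, for $d$ an odd power of two we obtain an orthonormal product basis whose states can be identified by local operations and classical communication with probability only $O(d^{-1/2})$.

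## 1 Introduction

**Linear attention** keeps its context in a matrix $S\in\mathbb R^{d\times d}$. Hartl et al. (2026) update this matrix by the Kronecker Delta Rule,
$$S\leftarrow S-\beta\,(v^\top Sk-c)\,vk^\top, \tag{1}$$
which moves the score $v^\top Sk$ of a key–value pair toward a target $c$. They observe that a write leaves another pair untouched if either the keys or the values are orthogonal. They then store $d^2$ numbers by pairing each of $d$ orthonormal keys with each of $d$ orthonormal values.

**A limitation of this example is that it has only $d$ different keys.** The network reads its memory as $Sq$, so a query cannot select among associations that share a key. One would like every association to have its own key and its own value, each nearly orthogonal to all the others. Independent random vectors achieve this, but then every two associations interfere. At load $d^2$, a unit correction changes the other scores by an expected total squared amount of about one.

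**The two requirements are compatible.** In infinitely many dimensions, including $d=128$, we remove all interference at full capacity with overlaps of only $\sqrt{2/d}$. Reducing this overlap by any constant factor brings the capacity down to $O(d)$. Throughout, the key–value pairs are designed in advance, the stored scalars are arbitrary, and there is no forget gate.

Our contributions are:

- **(i) A Kerdock codebook** of $d^2$ interference-free associations with overlaps at most $\sqrt{2/d}$, for $d$ an odd power of two.
- **(ii) A matching lower bound**, which also quantifies the unavoidable interference below the threshold.
- **(iii) Constructions in all large dimensions**, which locate the transition from linear to superlinear capacity at the same constant.
- **(iv) A bound on local measurements** for every product basis with small overlaps, which gives an almost maximal form of quantum nonlocality without entanglement.

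## 2 Interference-Free Memories

Subsection 2.1 defines the problem, and Subsection 2.2 presents the codebook and the bounds.

### 2.1 Interference and coherence

**Families of associations.** A *family* consists of $N$ pairs $(k_i,v_i)$ of unit vectors in $\mathbb R^d$, where $d\ge2$. Write $K_{ij}=\langle k_i,k_j\rangle$ and $V_{ij}=\langle v_i,v_j\rangle$. Adding $v_jk_j^\top$ to the memory changes the score of pair $i$ by $K_{ij}V_{ij}$. The *coherence* and the *interference* of the family are
$$\varepsilon=\max_{i\ne j}\max\{|K_{ij}|,|V_{ij}|\},\qquad \mathcal I=\frac1N\sum_{i\ne j}|K_{ij}V_{ij}|^2 .$$
The family is *interference-free* if $\mathcal I=0$, that is, if the features $k_i\otimes v_i$ are orthonormal. This forces $N\le d^2$. An interference-free family with $N=d^2$ is *complete*.

The capacity $N(d,\kappa)$ is the largest size of an interference-free family with $\varepsilon^2\le\kappa/d$.

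**Relation to the update rule** (Appendix Property A1). A single pass of (1) can store every target sequence exactly if and only if the family is interference-free. For such a family and $\beta=1$, the memory acts as $N$ independent registers under any sequence of overwrites.

### 2.2 The Kerdock codebook

**Keys and values.** Let $d=2^m$ with $m$ odd, and let $E$ be the field with $d$ elements. Define the $\mathbb F_2$-valued functions
$$\operatorname{Tr}(x)=\sum_{0\le i<m}x^{2^i},\qquad Q(x)=\sum_{0\le i<j<m}x^{2^i+2^j}.$$
Index the coordinates of $\mathbb R^d$ by $x\in E$. For $(z,b)\in E^2$, set
$$\boxed{\;k_{z,b}(x)=d^{-1/2}(-1)^{Q(zx)+\operatorname{Tr}(bx)},\qquad v_{z,b}=k_{z,\,b+z}.\;} \tag{2}$$
Up to scale, the concatenation of a key and its value is a Kerdock codeword of length $2d$.

**Threshold and interference bounds.**

**Theorem 1 (Sharp threshold).**

1. For every $d\ge2$ and $0<\kappa<2$,
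$$N(d,\kappa)\le\frac{2d-\kappa}{2-\kappa}.$$
Every complete family has $\varepsilon^2\ge2/(d+1)$.
2. If $d$ is an odd power of two, the family (2) is complete and has $\varepsilon^2=2/d$. Hence $N(d,2)=d^2$.

The lower bound persists when interference is only required to be small.

**Theorem 2 (Interference below the threshold).** Every family of $d^2$ pairs in $\mathbb R^d$ or $\mathbb C^d$ with $\varepsilon^2\le\kappa/d$ satisfies
$$\mathcal I\ge\Big(1-\frac1d\Big)\Big(\kappa(2-\kappa)-\frac{\kappa^2}{d}\Big).$$
If $d$ is an odd power of two and $1\le\kappa\le2$, some such family in $\mathbb C^d$ has $\mathcal I=(1-1/d)\,\kappa(2-\kappa)$.

Theorems 1 and 2 are proved in Appendices A3 and A4.

**Other dimensions.**

**Theorem 3 (All large dimensions).** As $d\to\infty$ through all integers:

1. $N(d,\kappa)/d\to\infty$ for every fixed $\kappa>2$.
2. $N(d,64/\delta)\ge(1-\delta)d^2$ for every fixed $\delta\in(0,1)$ and all large $d$.
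3. There are complete families with $\varepsilon=O(d^{-1/6}\sqrt{\log d})$.

Theorem 3 is proved in Appendix A5.

## 3 Consequences

### 3.1 The head dimension of KronLSTM

The 1.5B-parameter models of Hartl et al. use $d=128=2^7$, so Theorem 1 applies to them without padding.

| Allowed coherence | Interference-free associations | Source |
|---|---|---|
| $1$ | $16{,}384$ | Hartl et al. (2026) |
| $\mathbf{0.125}$ | $\mathbf{16{,}384}$ | Codebook (2) |
| $0.12$ | at most $1{,}620$ | Theorem 1 |
| $0.10$ | at most $353$ | Theorem 1 |

*Table 1: Capacity of a $128\times128$ memory. Full capacity requires coherence above $0.1245$.*

### 3.2 Retrieval by queries

With distinct keys, the read-out $Sk_i$ can single out one value among all $d^2$.

**Proposition 4 (Retrieval).** Fix any set of at most $d^2/(40\ln d)$ pairs from (2). Write them into the zero memory with $\beta=1$ and independent uniform targets $\pm1$. With probability tending to one as $d\to\infty$, for every stored $i$ the quantity $|v_j^\top Sk_i|$ is uniquely maximized at $j=i$.

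The order $d^2/\log d$ is the one known for random embeddings (Barnfield et al., 2026). Here the stored scalars are also returned exactly.

### 3.3 Local indistinguishability

A complete family is an orthonormal basis of product states. Suppose Alice receives the quantum state $k_i$ and Bob receives $v_i$, with $i$ uniform. The measurement in this basis is separable and reveals $i$ with certainty. Local operations and classical communication (LOCC) do far worse.

**Theorem 5 (Local measurements).** For a complete family of coherence $\varepsilon$, every finite LOCC protocol identifies $i$ with probability at most
$$8\varepsilon+4\varepsilon^2 .$$
For the codebook (2), this equals $8\sqrt{2/d}+8/d$.

The bound does not depend on the number of rounds, so it also holds for limits of finite protocols. By Theorem 3, product bases with vanishing success probability exist in all large dimensions. Proposition 4 and Theorem 5 are proved in Appendix A6.

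## 4 Conclusion

The quadratic one-pass capacity of the Kronecker Delta Rule does not require reusing keys or values. For odd powers of two, it survives down to coherence $\sqrt{2/d}$ and becomes linear at any constant factor below that. We have not shown quadratic capacity for every $\kappa>2$ in all dimensions, nor that real vectors attain the curve of Theorem 2 for $\kappa<2$. Whether training discovers such codebooks is an empirical question.

**AI use statement.** This paper was written by Claude, an AI model. It reports no experiments, and its proofs have not been machine-checked.

## References

- Bamberg, Filmus, Ihringer, Kurz (2022). Affine vector space partitions. Preprint.
- Barnfield, Kim, Nichani, Lee, Lu (2026). Sharp capacity thresholds in linear associative memory. arXiv:2605.05189.
- Bartoli, Timpanella (2020). On a generalization of planar functions. *J. Algebraic Combin.* 52.
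- Bennett et al. (1999). Quantum nonlocality without entanglement. *Phys. Rev. A* 59.
- Calderbank, Cameron, Kantor, Seidel (1997). $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.* 75.
- Canteaut, Charpin (2003). Decomposing bent functions. *IEEE Trans. Inf. Theory* 49.
- Childs, Leung, Mančinska, Ozols (2013). A framework for bounding nonlocality of state discrimination. *Comm. Math. Phys.* 323.
- Delsarte, Goethals (1975). Alternating bilinear forms over $GF(q)$. *J. Combin. Theory A* 19.
- Giorlandino, Goldt, Maillard (2026). Factual recall in linear associative memories. arXiv:2605.10795.
- Hartl, Zólyomi, List, Klambauer, Böck, Hochreiter (2026). Kronecker Delta Rule for long context linear attention. arXiv:2610.26834.
- Kerdock (1972). A class of low-rate nonlinear binary codes. *Inform. Control* 20.
- Lidl, Niederreiter (1997). *Finite Fields.* Cambridge University Press.
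- Lv, Zhang, Cao (2026). Orthogonal quantum Latin squares with maximal cardinality from full-rank factorizations. arXiv:2609.29070.
- Welch (1974). Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory* 20.
- Wocjan, Beth (2005). New construction of mutually unbiased bases in square dimensions. *Quantum Inf. Comput.* 5.

# Appendices

## A1 Notation Table

| Definition | Symbol |
|---|---|
| key and value dimension | $d$ |
| number of associations | $N$ |
| key and value Gram matrices | $K,\ V$ |
| coherence, interference | $\varepsilon,\ \mathcal I$ |
| capacity under $\varepsilon^2\le\kappa/d$ | $N(d,\kappa)$ |
| binary field and its trace | $E,\ \operatorname{Tr}$ |

## A2 Related Work

**Associative memories.** The interference formula and the bound $d^2$ are from Hartl et al. (2026). Barnfield et al. (2026) and Giorlandino et al. (2026) study top-1 retrieval with random embeddings, where cross-talk is tolerated. We require zero interference between stored scores and optimize the embeddings.

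**Product bases.** The familiar nontrivial product bases, such as the domino basis of Bennett et al. (1999), repeat local factors. The closest work we know is that of Lv et al. (2026). Their orthogonal quantum Latin squares of maximal cardinality give product bases whose local factors are all distinct, which means $\varepsilon<1$. We are not aware of an earlier determination of the smallest possible coherence.

**Codes and line systems.** The vectors in (2) come from Kerdock (1972); see also Calderbank et al. (1997). It is known that the two halves of a bent function have complementary Walsh supports (Canteaut and Charpin, 2003). Lemma A3 is this fact for Kerdock codes, and we include a direct proof. Our contribution is to use the halves as tensor factors and to show that the resulting basis meets the threshold. The affine partitions studied by Bamberg et al. (2022) suggested this use. The lower bound builds on the frame inequality of Welch (1974).

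**Nonlocality without entanglement.** Bennett et al. (1999) showed that a product basis can force a positive LOCC error. Childs et al. (2013) developed a general method for such bounds, which gives an error of order $10^{-8}$ for the domino basis. Stopping a protocol at an information threshold is an idea from these works. Our proof stops separately for each candidate state, and shows that the error tends to one.

## A3 Exact Storage and the Lower Bound

**Property A1 (One-pass storage).** A family is interference-free if and only if there are step sizes such that one pass of (1) from $S=0$ ends with $v_i^\top Sk_i=c_i$ for all $i$ and all $c\in\mathbb R^N$.

*Proof.* If the features are orthonormal, a write with $\beta=1$ sets its own score to the target and changes no other score.

Conversely, one pass yields $S=\sum_j u_jv_jk_j^\top$, where $u=Lc$ for a lower triangular matrix $L$. The final scores are $GLc$, with $G_{ij}=K_{ij}V_{ij}$. Exact storage for all $c$ means $GL=I$. Thus $G=L^{-1}$ is both lower triangular and symmetric, hence diagonal. ∎

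**Lemma A2 (Interference inequality).** If a real or complex family has coherence at most $\eta>0$, then
$$\mathcal I\ge2\eta^2\Big(\frac Nd-1\Big)-\eta^4(N-1). \tag{A1}$$

*Proof.* The positive semidefinite matrix $K$ has trace $N$ and rank at most $d$. Therefore $\sum_{i,j}|K_{ij}|^2\ge N^2/d$, and so
$$\frac1N\sum_{i\ne j}|K_{ij}|^2\ge\frac Nd-1 .$$
The same holds for $V$. For $i\ne j$, expanding $(\eta^2-|K_{ij}|^2)(\eta^2-|V_{ij}|^2)\ge0$ gives
$$|K_{ij}V_{ij}|^2\ge\eta^2\big(|K_{ij}|^2+|V_{ij}|^2\big)-\eta^4 .$$
Sum over $i\ne j$ and divide by $N$. ∎

**Proof of the bounds in Theorems 1 and 2.** If $\mathcal I=0$, then (A1) reads $2(N/d-1)\le\eta^2(N-1)$. With $\eta^2=\kappa/d$, this is $(2-\kappa)N\le2d-\kappa$. With $N=d^2$, it is $\eta^2\ge2/(d+1)$. The bound of Theorem 2 is (A1) with $N=d^2$ and $\eta^2=\kappa/d$. ∎

## A4 Overlaps of the Kerdock Codebook

### A4.1 Setting and notation

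Let $F:E\to\mathbb F_2$ be a function of degree at most two with $F(0)=0$. Its polar form $B(x,y)=F(x+y)+F(x)+F(y)$ is bilinear and alternating. Its radical is $W=\{w:B(w,\cdot)=0\}$. Alternating forms have even rank and $m$ is odd, so $\dim W$ is odd. Moreover,
$$\Big(\frac1d\sum_x(-1)^{F(x)}\Big)^2=\frac1{d^2}\sum_w(-1)^{F(w)}\sum_x(-1)^{B(w,x)}=\frac1d\sum_{w\in W}(-1)^{F(w)}. \tag{A2}$$
The polar form of $Q$ is
$$\sum_{i\ne j}x^{2^i}y^{2^j}=\operatorname{Tr}(xy)+\operatorname{Tr}(x)\operatorname{Tr}(y).$$

### A4.2 Complementary overlaps

**Lemma A3.** Let $(k,v)$ and $(k',v')$ be the pairs of (2) with distinct indices $(z,b)$ and $(z',b')$.

1. If $z=z'$, then $k^\top k'=v^\top v'=0$ and $k^\top v'=v^\top k'$.
2. If $z\ne z'$, then one of $k^\top k'$ and $v^\top v'$ is zero, and the other has square $2/d$. The same is true of $k^\top v'$ and $v^\top k'$.

*Proof.* For fixed $z$, the vectors $k_{z,b}$ are orthonormal by orthogonality of characters. Both cross products equal $1$ if $b+b'=z$, and $0$ otherwise. This proves part 1.

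For part 2, put $\sigma=z+z'\ne0$ and
$$F(x)=Q(zx)+Q(z'x)+\operatorname{Tr}\big((b+b')x\big).$$
Then $k^\top k'=d^{-1}\sum_x(-1)^{F(x)}$. The polar form of $F$ is
$$B(x,y)=\operatorname{Tr}\Big(y\big[\sigma^2x+z\operatorname{Tr}(zx)+z'\operatorname{Tr}(z'x)\big]\Big).$$
Hence $w\in W$ exactly when
$$\sigma^2w=z\operatorname{Tr}(zw)+z'\operatorname{Tr}(z'w). \tag{A3}$$

Suppose $w\in W$ and $\operatorname{Tr}(\sigma w)=0$. The two traces in (A3) then share a value $\alpha\in\mathbb F_2$, so $\sigma w=\alpha$. Since $m$ is odd, $\alpha=\operatorname{Tr}(\alpha)=\operatorname{Tr}(\sigma w)=0$, and thus $w=0$. The linear map $w\mapsto\operatorname{Tr}(\sigma w)$ is therefore injective on $W$. As $\dim W$ is odd,
$$W=\{0,w\},\qquad\operatorname{Tr}(\sigma w)=1 .$$

Passing from keys to values adds $\operatorname{Tr}(\sigma x)$ to $F$. This preserves $W$ and flips $F(w)$. By (A2),
$$(k^\top k')^2=\frac{1+(-1)^{F(w)}}d,\qquad(v^\top v')^2=\frac{1-(-1)^{F(w)}}d .$$
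The cross products correspond to $F(x)+\operatorname{Tr}(z'x)$ and $F(x)+\operatorname{Tr}(zx)$. These also differ by $\operatorname{Tr}(\sigma x)$, so the same argument applies. ∎

### A4.3 Proofs of the theorems

**Proof of Theorem 1, part 2.** By Lemma A3, any two of the $d^2$ pairs have orthogonal keys or orthogonal values. All nonzero key and value overlaps have square $2/d$. ∎

**Proof of attainment in Theorem 2.** Choose $\theta\in[0,\pi/4]$ with $\kappa=2\cos^2\theta$. Replace each pair $(k,v)$ of (2) by the unit vectors
$$\tilde k=k\cos\theta+\mathrm i\,v\sin\theta,\qquad\tilde v=k\sin\theta+\mathrm i\,v\cos\theta .$$
Then
$$\langle\tilde k,\tilde k'\rangle=\cos^2\!\theta\;k^\top k'+\sin^2\!\theta\;v^\top v'+\mathrm i\sin\theta\cos\theta\,(k^\top v'-v^\top k'),$$
and the formula for $\tilde v$ exchanges sine and cosine. For distinct pairs with $z=z'$, both overlaps vanish by Lemma A3.

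For $z\ne z'$, the same lemma shows that their squared moduli are, in some order,
$$\frac{2\cos^2\theta}{d}=\frac\kappa d\qquad\text{and}\qquad\frac{2\sin^2\theta}{d}=\frac{2-\kappa}d .$$
Each index has $d^2-d$ partners with $z'\ne z$. Hence $\varepsilon^2=\kappa/d$ and $\mathcal I=(d^2-d)\,\kappa(2-\kappa)/d^2$. ∎

## A5 Constructions in All Dimensions

We prove the three parts of Theorem 3 in turn. A family can be moved to a larger dimension by padding with zeros.

### A5.1 Superlinear capacity above the threshold

We use the unbiased bases of Wocjan and Beth (2005). Fix $M$, and let $t=12^a2^e$ with $3^a\ge M$ and $e\ge0$. Hadamard matrices of orders $12$ and $2$ give one of order $t$ by tensor products.

The ring $R=\mathbb F_{2^{2a+e}}\times\mathbb F_{3^a}$ has $t$ elements, including $M$ slopes with pairwise invertible differences. The lines of one slope partition $R^2$. Placing the $t$ normalized Hadamard rows on each of these lines gives an orthonormal basis of $\mathbb R^{t^2}$. Lines of different slopes meet in one point, so vectors from different bases have overlap $\pm1/t$.

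Take (2) in a fixed dimension $s\ge M$. Label these $M$ bases as $(u_{z,h})_h$, using $M$ distinct field elements $z$. Consider the $Mst^2$ pairs
$$(k_{z,b}\otimes u_{z,h},\ v_{z,b}\otimes u_{z,h}).$$
For equal $z$, both overlaps of distinct pairs vanish. For unequal $z$, one vanishes and the other has square $2/(st^2)$.

Since $\log12/\log2$ is irrational, the ratio of consecutive admissible values of $t$ tends to one. For $\kappa>2$ and large $d$, we can therefore choose $t$ with $2d/\kappa\le st^2\le d$. This gives $N(d,\kappa)\ge2Md/\kappa$, and $M$ was arbitrary. ∎

### A5.2 Almost full capacity at coherence of optimal order

Take (2) in dimension $s$. For $t\in E$, let $D_t$ be the diagonal matrix with entries $(-1)^{\operatorname{Tr}(tx^3)}$, as in the codes of Delsarte and Goethals (1975). We claim that for $t\ne t'$ and all indices,
$$\langle D_tk_{z,b},D_{t'}k_{z',b'}\rangle^2\le8/s. \tag{A4}$$
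Put $\tau=t+t'\ne0$ and $\sigma=z+z'$. The radical equation (A3) becomes
$$\tau w^2+(\tau w)^{1/2}+\sigma^2w=z\operatorname{Tr}(zw)+z'\operatorname{Tr}(z'w).$$
The right side takes at most four values. For each value, squaring gives an equation of degree four in $w$. Thus $|W|\le16$, and $|W|\le8$ because $\dim W$ is odd. Now (A2) gives (A4).

For $r\le s$, choose distinct $t_1,\dots,t_r\in E$, and let $e_1,\dots,e_r$ be the standard basis of $\mathbb R^r$. Form the pairs
$$(e_p\otimes D_{t_q}k_{z,b},\ e_q\otimes D_{t_p}v_{z,b}),\qquad1\le p,q\le r,\quad(z,b)\in E^2 .$$
Pairs with different $(p,q)$ have orthogonal keys or orthogonal values. Pairs with the same $(p,q)$ have the overlaps of (2). This is a complete family in dimension $rs$, with $\varepsilon^2\le8/s$ by (A4).

For large $d$, choose an odd power of two $s\in(\delta d/8,\delta d/2]$ and let $r=\lfloor d/s\rfloor\le s$. Then $(rs)^2\ge(1-\delta)d^2$ and $8/s<64/(\delta d)$. ∎

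### A5.3 Full capacity in every large dimension

We first build complete families of odd dimension. We use two classical facts about a field $\mathbb F_s$ of characteristic $p$ (Lidl and Niederreiter, 1997).

- **Weil's bound.** If $\chi$ is a nontrivial additive character and $f$ is a polynomial of degree $e$ prime to $p$, then $|\sum_x\chi(f(x))|\le(e-1)\sqrt s$.
- **Dickson's criterion.** The polynomial $P_e$ defined by $P_e(y+y^{-1})=y^e+y^{-e}$ permutes $\mathbb F_s$ if $\gcd(e,s^2-1)=1$.

The permutation property in the next proof is of the kind studied by Bartoli and Timpanella (2020).

**Lemma A4.** If $s$ is an odd power of $p\in\{3,5\}$, then $\mathbb R^s$ carries a complete family with $\varepsilon\le12/\sqrt s$.

*Proof.* Put $e=(p^2+1)/2\in\{5,13\}$. Since $s^2\equiv-1\pmod e$ and $e$ is odd, $\gcd(e,s^2-1)=1$. For $b,c\in\mathbb F_s$, define
$$k_{b,c}(x)=s^{-1/2}\chi(bx+cx^e),\qquad v_{b,c}=k_{-b,c}.$$
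These functions satisfy $k(-x)=\overline{k(x)}$. The functions with this symmetry form a real inner product space of dimension $s$. Weil's bound gives the coherence estimate.

The features are $s^{-1}\chi\big(b(x-y)+c(x^e+y^e)\big)$. They are orthonormal provided that $(x,y)\mapsto(x-y,\,x^e+y^e)$ is a bijection of $\mathbb F_s^2$. On the line $x=y$, the second coordinate is the permutation $2x^e$. On a line $x-y=4h\ne0$, write $x=h(u+2)$ and $y=h(u-2)$. Substituting $u=w^2+w^{-2}$ gives
$$(u+2)^e+(u-2)^e=(w+w^{-1})^{p^2+1}+(w-w^{-1})^{p^2+1}=2(w^{2e}+w^{-2e})=2P_e(u).$$
So the second coordinate is $2h^eP_e(u)$, which is a permutation by Dickson's criterion. ∎

**Proof of Theorem 3, part 3.** Let $T=(d/3)^{1/3}$. Choose odd powers $s_1,s_2,s_3$ of $2,3,5$ in $(T/25,T]$. By the Chinese remainder theorem and $d\ge3s_1s_2s_3$,
$$d=n_1s_2s_3+n_2s_1s_3+n_3s_1s_2$$
for integers $0\le n_1<s_1$, $0\le n_2<s_2$ and $n_3\ge0$. Cut the $d\times d$ grid accordingly into strips of widths $s_is_j$. The length $d\ge s_is_j$ is a nonnegative integer combination of $s_i$ and $s_j$. Each strip is therefore tiled by squares with these two side lengths.

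On each square, place a complete family from (2) or Lemma A4, with keys supported on its columns and values on its rows. Rotate its keys and its values by independent Haar orthogonal matrices. Different squares have disjoint rows or disjoint columns, so the union is complete.

Overlaps within a square are $O(T^{-1/2})$. By concentration on the sphere, an overlap between different squares exceeds $\eta$ in absolute value with probability at most $2e^{-T\eta^2/50}$. A union bound over at most $d^4$ overlaps gives a choice with $\varepsilon=O(\sqrt{\log d/T})$. ∎

## A6 Retrieval and Local Measurements

### A6.1 Proof of Proposition 4

Let $J$ be the stored set. Since the family is interference-free, $S=\sum_{l\in J}c_lv_lk_l^\top$, and $|v_i^\top Sk_i|=1$ for $i\in J$. For $j\ne i$,
$$v_j^\top Sk_i=\sum_{l\in J}c_lV_{jl}K_{li}.$$
At most one of the terms $l=i$ and $l=j$ is nonzero, and its modulus is at most $\sqrt{2/d}$. Every other term has modulus at most $2/d$. Hoeffding's inequality gives
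$$\Pr\big(|v_j^\top Sk_i|\ge1\big)\le2\exp\Big(-\frac{(1-\sqrt{2/d})^2d^2}{8|J|}\Big)\le d^{-5+o(1)} .$$
There are at most $d^4$ pairs $(i,j)$, so a union bound finishes the proof. ∎

### A6.2 Proof of Theorem 5

**Setting.** A finite LOCC protocol is a rooted tree. Each node $u$ carries positive semidefinite operators $A_u,B_u$ on $\mathbb C^d$, both equal to $I$ at the root. When Alice acts at $u$, the children keep $B_u$ and their $A$-operators sum to $A_u$. Bob's moves are symmetric. On input $i$, node $u$ is reached with probability $\langle k_i,A_uk_i\rangle\langle v_i,B_uv_i\rangle$. Each leaf names a guess.

**Two martingales.** Discard nodes of probability zero, and define
$$\rho_u=\frac{A_u}{\operatorname{tr}A_u},\qquad\sigma_u=\frac{B_u}{\operatorname{tr}B_u},\qquad x_i(u)=\langle k_i,\rho_uk_i\rangle,\qquad y_i(u)=\langle v_i,\sigma_uv_i\rangle .$$
Because the features form an orthonormal basis,
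$$\Pr(u)=\frac{\operatorname{tr}A_u\operatorname{tr}B_u}{d^2},\qquad\Pr(\text{input is }i,\ u\text{ is reached})=\Pr(u)\,x_i(u)\,y_i(u). \tag{A5}$$
Expectations below refer to the random path, averaged over the input. When Alice acts at $u$, a child $u'$ has conditional probability $\operatorname{tr}A_{u'}/\operatorname{tr}A_u$. Hence $\rho$ is a martingale along the path, and so is each $x_i$. The same holds for $\sigma$ and $y_i$.

**Marking.** At the root, $x_i=y_i=1/d$, which is below $2\varepsilon$ by Theorem 1. Mark index $i$ at the first node $u_i$ of the path where $\max(x_i,y_i)\ge2\varepsilon$, if there is one. Only one party acts per step, so the other coordinate is still below $2\varepsilon$ at $u_i$.

Let $J$ be the random set of indices marked through $x_i$, and put
$$\mu=\mathbb E\sum_{i\in J}x_i(u_i)\ \ge\ 2\varepsilon\,\mathbb E|J| .$$
Let $\ell$ be the final leaf. Optional stopping, applied to each index separately, gives
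$$\mu=\mathbb E\sum_{i\in J}x_i(\ell)\le\mathbb E\Big\|\sum_{i\in J}k_ik_i^*\Big\|\le1+\varepsilon\,\mathbb E|J|\le1+\frac\mu2 .$$
The second inequality is the row-sum bound for the Gram matrix of these keys. Therefore $\mu\le2$.

**Success probability.** By (A5), the probability that the true input is marked through $x$ equals
$$\mathbb E\sum_{i\in J}x_i(u_i)\,y_i(u_i)\le2\varepsilon\mu\le4\varepsilon .$$
The same bound holds for marking through $y$. Finally, if the guess $g$ at a leaf was never marked, it is correct with conditional probability $x_g(\ell)\,y_g(\ell)<4\varepsilon^2$. The total success probability is at most $8\varepsilon+4\varepsilon^2$. ∎
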